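# Conditional empirical likelihood for quantile regression: nonregular limits and tail efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional empirical likelihood (CEL) estimator of a linear quantile regression is known to be efficient when the error has a smooth positive density. For i.i.d. data and a fixed number of regressors, we show that the CEL ratio has the expansion of a least favorable parametric likelihood even when no density exists. We assume balanced local weights and a compactness condition on the conditional distribution near the quantile. The estimator converges at the rate set by Kullback–Leibler information, and we find its limit under a power law of unknown exponent. The known efficiency and chi-square theorems are special cases. Under a further boundedness condition and with suitably trimmed weights, the expansion holds with exponentially high probability. The estimator then attains the efficient moderate deviation exponent in the regular case. In regular and nonregular cases alike, CEL confidence sets are then the smallest possible, to first order, at every error probability $e^{-u_n}$ with $u_n\to\infty$ and $u_n=o(n)$. With coverage conditional on the regressors, this extends to $u_n$ of order $n$.

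JEL classification: C14; C21

Keywords: Quantile regression; Empirical likelihood; Nonregular estimation; Large deviations

## 1 Introduction

This paper strengthens the efficiency theory of the conditional empirical likelihood (CEL) estimator for linear quantile regression. Otsu (2003, Theorems 3.1 and 3.2; see also Otsu (2008)) proved that this estimator is asymptotically normal with the efficient variance, and that the CEL ratio has a chi-square limit. His conditions include bounded continuous regressors and a Lipschitz error density that is positive at the quantile.

We keep his criterion and his setting of i.i.d. data, correct specification and fixed dimension. We derive both theorems from an expansion that requires no error density. It requires conditions on the weights (Assumption 1) and a compactness condition near the quantile (Assumption 2). The expansion also settles four questions on which the normal approximation is silent.

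(i) *Rate.* Let $D(\beta)$ be the Kullback–Leibler divergence from the true law to the set of laws with quantile coefficient $\beta$. The estimator satisfies $nD(\hat\beta)=O_p(1)$, whatever rate for $\hat\beta$ this implies.

(ii) *Nonregular limits.* If the conditional distribution function behaves like a power $\nu$ at the quantile (Assumption 3), the rate is $n^{1/(2\nu)}$. The limit is that of maximum likelihood in a Gaussian white noise model. The weights need not depend on $\nu$.

(iii) *Tails.* Under a boundedness condition and an exponential version of Assumption 1 (together, Assumption 4), $nD(\hat\beta)$ has exponential tails down to probabilities $e^{-cn}$. In the regular case the estimator is then efficient, with the exact constant, throughout the moderate deviation range.

(iv) *Confidence sets.* For critical values $u_n\to\infty$, the CEL confidence set is $\{nD\le u_n\}$ to first order, and no set with error probability $e^{-u_n}$ can be smaller. The CEL set has this error exponent under Assumption 4 if $u_n=o(n)$, and conditionally on the regressors if $u_n$ is of order $n$. For fixed levels we give a simulated critical value.

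CEL originates in LeBlanc and Crowley (1995), Zhang and Gijbels (2003), and Kitamura, Tripathi, and Ahn (2004). Other efficient estimators for conditional quantile restrictions appear in Newey and Powell (1990), Chen and Pouzo (2009), Komunjer and Vuong (2010), and Fernandes, Guerre, and Horta (2021). Their efficiency theorems concern the variance of a root-$n$ normal limit. Peng and Schick (2018) developed uniform quadratic expansions of empirical likelihood at the same rate.

Without a finite positive density, Knight (1998) and Cho, Han, and Phillips (2010) studied the median case of the estimator of Koenker and Bassett (1978). Takatsu and Kuchibhotla (2025) obtained rate-adaptive confidence sets by sample splitting. Their coverage guarantees are more uniform than our fixed-level result, while their width bounds concern rates rather than optimal constants.

For finitely many unconditional moment restrictions, Kitamura (2001) and Otsu (2010) proved large deviation optimality of empirical likelihood tests, and Otsu (2011) studied moderate deviations of the estimators. Fan (2023) gives sharp deviation results for sample quantiles. Otsu (2003, Section 5) identified large deviation theory under conditional restrictions as a difficulty. To our knowledge, results (i)–(iv) have not been obtained for an efficient quantile regression estimator with nonparametric weights.

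The main step is Lemma B.2, a bound that holds for every design and every conditional distribution. Suppose each local likelihood averages at least $k$ observations. A Taylor expansion controls the criterion while $nD$ is below $k$, and crude norm bounds control it once $nD$ exceeds $n/k$. The two ranges overlap when $k$ exceeds $\sqrt n$.

Section 2 gives the setup. Section 3 presents the expansion and the limit distributions, and Section 4 treats small error probabilities. Section 5 calibrates the CEL ratio at a fixed level, and Section 6 concludes. All proofs are in the appendices.

## 2 Setup and background

Let $(y_i,x_i)$, $i=1,\dots,n$, be i.i.d. with law $P$, where $x_i\in\mathbb R^q$. Let $F(\cdot|x)$ be the conditional distribution function of $y$. Fix $\tau\in(0,1)$, and put $\sigma^2=\tau(1-\tau)$. The model is
$$F(x'\beta_0|x)=\tau\quad\text{for all }x\in\mathcal X,\tag{1}$$
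where $\mathcal X$ has probability one and $\beta_0$ lies in a Borel set $\mathcal B\subset\mathbb R^q$. Statements about all $x$ refer to $\mathcal X$, and suprema over $\beta$ refer to $\mathcal B$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(P)$ norm.

For $z\in[-\tau,1-\tau]$ let
$$\phi(z)=(\tau+z)\log\frac{\tau+z}{\tau}+(1-\tau-z)\log\frac{1-\tau-z}{1-\tau},$$
and define
$$m_\beta(x)=F(x'\beta|x)-\tau,\qquad \rho(\beta)=\|m_\beta\|,\qquad D(\beta)=E\phi(m_\beta(x)).$$
Since $2z^2\le\phi(z)\le z^2/\sigma^2$, we have $2\rho^2\le D\le\rho^2/\sigma^2$.

The least favorable law $P_\beta$ keeps the distribution of $x$. Given $x$, it puts mass $\tau$ on $\{y\le x'\beta\}$ and mass $1-\tau$ on the complement, each spread as under $P$. If $P$ gives one of these sets no mass, the mass is placed at $x'\beta-1$ or $x'\beta+1$, respectively. Then $P_{\beta_0}=P$, the law $P_\beta$ satisfies (1) with coefficient $\beta$, and $\mathrm{KL}(P\|P_\beta)=D(\beta)$. By the data processing inequality, no law with coefficient $\beta$ has a smaller divergence.

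The two error probabilities of any test between $P$ and $P_\beta$ sum to at least $e^{-nD(\beta)}/2$ (Tsybakov (2009, Lemma 2.6)). Thus no method can reliably separate $\beta_0$ from values at which $nD$ stays bounded.

## 3 Conditional empirical likelihood

Let $w_{ji}\ge0$ be weights with $\sum_jw_{ji}=1$, and let $I_{in}\in\{0,1\}$ be trimming indicators. Both depend only on the regressors. Let $W$ be the matrix with entries $W_{ij}=I_{in}w_{ji}$, and let $s(\beta)$ be the vector with entries $s_j(\beta)=I(y_j\le x_j'\beta)$. The CEL ratio has the closed form (Otsu (2003, equation (11)))
$$\mathrm{CELR}(\beta)=-\sum_{i=1}^n\phi\Big(\sum_{j=1}^nW_{ij}\{s_j(\beta)-\tau\}\Big).$$
It takes finitely many values. The estimator $\hat\beta$ is any measurable maximizer over $\mathcal B$.

Put $k_n=\sqrt n(\log n)^5$ and $c_j=\sum_iW_{ij}$.

**Assumption 1.** *There are $\kappa\ge1$ and $\bar b_n\to0$ such that, for each $\delta>0$, the following hold with probability tending to one:*

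(i) *$W_{ij}=0$ whenever $|x_i-x_j|>\bar b_n$;*

(ii) *$\max_{i,j}W_{ij}\le1/k_n$ and $\max_jc_j\le\kappa$;*

(iii) *$\sum_j|c_j-1|\le\delta n$.*

**Assumption 2.** *For each $\eta>0$ there are $r_0>0$ and finitely many pairs $(h^-,h^+)$ of square integrable functions, with $\|h^+-h^-\|\le\eta$, such that every $\beta\in\mathcal B$ with $\rho(\beta)\le r_0$ satisfies $\rho(\beta)h^-\le m_\beta\le\rho(\beta)h^+$ for one of the pairs.*

**Assumption 3.** *The point $\beta_0$ is interior to $\mathcal B$, and there are $\nu>0$ and functions $f_+,f_-,L$ such that*

(i) *$z^{-\nu}\{F(x'\beta_0\pm z|x)-\tau\}\to\pm f_\pm(x)$ as $z\downarrow0$, for every $x$;*

(ii) *$|F(x'\beta_0+z|x)-\tau|\le L(x)|z|^\nu$ for all $z$ and $x$, and $E[L(x)^2|x|^{2\nu}]<\infty$;*

(iii) *the map $t\mapsto\psi_t$ from $\mathbb R^q$ to $L_2(P)$ is one-to-one, where $\psi_t(x)=f_+(x)(x't)_+^\nu-f_-(x)(-x't)_+^\nu$.*

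Assumption 1 resembles the conditions of Stone (1977), with the addition of the balance condition (iii). Lemma B.7 verifies it for partition weights under any distribution of $x$. It also covers kernel weights when some regressors are discrete and the rest have a density.

Assumption 2 says that the directions $m_\beta/\rho(\beta)$ form a compact family in the sense of bracketing. Conditions on such normalized classes are used in likelihood theory under loss of identifiability (Liu and Shao (2003)). The assumption holds for every conditional distribution if $x$ has finite support. It also follows from Assumption 3 (Lemma B.6). It excludes models whose information concentrates on sets of $x$ of vanishing probability.

Assumption 3 is a conditional version of the power laws studied by Knight (1998). Exponents $\nu<1$ correspond to an infinite density at the quantile, and $\nu>1$ to a vanishing one. We speak of the *regular case* if $\nu=1$ and $f_+=f_-=f$. Part (iii) then says that
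$$V=\sigma^2E[f(x)^2xx']^{-1}$$
exists. This is the efficiency bound of Newey and Powell (1990).

Let $\xi_j=s_j(\beta_0)-\tau$, and define
$$\Lambda_n(\beta)=-nD(\beta)-\sigma^{-2}\sum_{j=1}^nm_\beta(x_j)\xi_j,\qquad \Delta_n(\beta)=\mathrm{CELR}(\beta)-\mathrm{CELR}(\beta_0)-\Lambda_n(\beta).$$
Under Assumption 2, if $nD(\beta_n)$ is bounded, then $\Lambda_n(\beta_n)$ is the log-likelihood ratio of $P_{\beta_n}$ against $P$ up to $o_p(1)$. This follows from Lemma B.5(b).

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Then*
$$\sup_\beta\frac{|\Delta_n(\beta)|}{1+nD(\beta)}=o_p(1)\qquad\text{and}\qquad nD(\hat\beta)=O_p(1).$$

For the limit distribution, let $\mathbb G$ be the continuous centered Gaussian process on $\mathbb R^q$ with covariance $E[\psi_{t}\psi_{\tilde t}]$. Put
$$Z(t)=\mathbb G(t)/\sigma-\|\psi_t\|^2/(2\sigma^2).$$

**Theorem 3.2.** *Suppose that Assumptions 1 and 3 hold. Then*

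(i) *$Z$ has a unique maximizer almost surely, and*
$$n^{1/(2\nu)}(\hat\beta-\beta_0)\xrightarrow{d}\arg\max_tZ(t),\qquad \mathrm{CELR}(\hat\beta)-\mathrm{CELR}(\beta_0)\xrightarrow{d}\max_tZ(t);$$

(ii) *in the regular case, $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,V)$. If also $G:\mathbb R^q\to\mathbb R^{q_0}$ is continuously differentiable, $G(\beta_0)=0$, and its derivative at $\beta_0$ has rank $q_0$, then*
$$2\Big\{\mathrm{CELR}(\hat\beta)-\max_{\beta\in\mathcal B:\,G(\beta)=0}\mathrm{CELR}(\beta)\Big\}\xrightarrow{d}\chi^2_{q_0}.$$

Part (ii) contains Theorems 3.1 and 3.2 of Otsu (2003). His distributional conditions give the regular case with constant $L$. Under his design and bandwidth conditions, the kernel density estimator is uniformly consistent at the untrimmed points and their neighbors. Hence $\max W_{ij}=O_p(n^{\eta-1})$ for his exponent $\eta<1/2$, and $\max_jc_j\le1+o_p(1)$. Also $\sum_jc_j$, the number of untrimmed points, is $n-o_p(n)$. These facts give Assumption 1.

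Part (i) shows a gain from CEL that can occur even under homoskedasticity. Let $x$ be scalar, positive and bounded, let $\tau=1/2$, and let the errors be independent of $x$ with $f_+=f_-=f$. Then
$$\sqrt n\,\mathrm{sgn}(\hat\beta-\beta_0)|\hat\beta-\beta_0|^\nu\xrightarrow{d}N\big(0,\ \sigma^2/(f^2E[x^{2\nu}])\big).$$
For least absolute deviations, the result of Knight (1998) gives the variance $\sigma^2E[x^2]/(fE[x^{1+\nu}])^2$. By the Cauchy–Schwarz inequality this is strictly larger unless $\nu=1$ or $x$ is degenerate.

## 4 Moderate and large deviations

Convergence in distribution does not describe error probabilities that shrink with $n$. To study them we add one assumption.

**Assumption 4.**

(i) *For each $\delta>0$ there is $c>0$ such that the event in Assumption 1 has probability at least $1-e^{-cn}$ for large $n$.*

(ii) *There is a constant $\bar H$ such that $|m_\beta(x)|\le\bar H\rho(\beta)$ for all $x$ and $\beta\in\mathcal B$.*

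Part (i) holds for the weights of Lemma B.7, which trim points that have too few neighbors. Part (ii) holds if $x$ has finite support. It also holds under Assumption 3 if $L(x)|x|^\nu$ is bounded, and hence under Otsu's distributional conditions.

**Theorem 4.1.** *Suppose that Assumptions 1, 2, and 4 hold. There is a constant $C$ with the following property. For each $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all $1\le u\le cn$,*
$$P\Big\{\sup_\beta\frac{|\Delta_n(\beta)|}{u+nD(\beta)}>\varepsilon\Big\}\le Ce^{-u},\qquad P\{nD(\hat\beta)>Cu\}\le Ce^{-u}.$$

Because $\varepsilon$ is arbitrary, this bound yields exact constants.

**Theorem 4.2.** *Suppose that Assumptions 1, 3, and 4 hold, in the regular case. Let $u_n\to\infty$ with $u_n=o(n)$, and fix $\lambda\in\mathbb R^q\setminus\{0\}$. Then*
$$\frac1{u_n}\log P\Big\{\sqrt n\,\lambda'(\hat\beta-\beta_0)>\sqrt{2u_n\lambda'V\lambda}\Big\}\to-1.\tag{2}$$
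*Put $\beta_n(t)=\beta_0+t\sqrt{u_n/n}$. Let $\tilde\beta$ be any estimator such that $\sqrt{n/u_n}\{\tilde\beta-\beta_n(t)\}\to0$ in probability under $P_{\beta_n(t)}$, for every $t$. Then the left side of (2), computed for $\tilde\beta$, has lower limit at least $-1$. The CEL estimator belongs to this class.*

For confidence sets an exact constant is available without regularity. Let
$$\mathcal C_n=\{\beta\in\mathcal B:\mathrm{CELR}(\hat\beta)-\mathrm{CELR}(\beta)\le u_n\}.$$
A *design event* is an event determined by $x_1,\dots,x_n$.

**Theorem 4.3.** *Suppose that Assumptions 1 and 2 hold. Let $u_n\to\infty$ and $0<\varepsilon<1$.*

(i) *With probability tending to one,*
$$\{\beta\in\mathcal B:nD(\beta)\le(1-\varepsilon)u_n\}\subset\mathcal C_n\subset\{\beta\in\mathcal B:nD(\beta)\le(1+\varepsilon)u_n\}.$$

(ii) *If $u_n=o(n)$ and Assumption 4 holds, then for every $M<\infty$,*
$$\sup_{nD(\beta)\le Mu_n}P_\beta\{\beta\notin\mathcal C_n\}\le e^{-u_n+o(u_n)}.$$

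(iii) *If $\liminf u_n/n>0$, there are design events $E_n$ with $P(E_n)\to1$ on which*
$$Q\{\beta\notin\mathcal C_n\,|\,x_1,\dots,x_n\}\le e^{-u_n+o(u_n)},$$
*uniformly over all $\beta\in\mathcal B$ and all conditional laws $Q$ that satisfy (1) with coefficient $\beta$.*

(iv) *Let $\tilde{\mathcal C}_n$ be any confidence sets such that*
$$\sup_{nD(\beta)\le u_n}P_\beta\big(\{\beta\notin\tilde{\mathcal C}_n\}\cap E_n\big)\le e^{-u_n+o(u_n)}$$
*for some design events with $P(E_n)\to1$. Then $\inf_{nD(\beta)\le(1-\varepsilon)u_n}P\{\beta\in\tilde{\mathcal C}_n\}\to1$.*

Thus, up to a factor $1+o(1)$ in $D$, CEL retains only values that every competitor with the same error exponent must retain. The competitor may even be designed with knowledge of the family $\{P_\beta\}$. The lower bounds in Theorems 4.2 and 4.3 use the classical change of measure arguments of Stein and Bahadur (see Bahadur (1971)). The new part is that CEL attains them.

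## 5 Extension: calibration at a fixed level

Outside the regular case, the limit of $\mathrm{LR}(\beta)=2\{\mathrm{CELR}(\hat\beta)-\mathrm{CELR}(\beta)\}$ at $\beta_0$ can depend on unknown quantities. The signs $\xi_j$, however, have a known distribution. This fact underlies the finite sample methods of Chernozhukov, Hansen, and Jansson (2009), and we use it to simulate a critical value.

Let $\xi^*$ have the law of $\xi=(\xi_1,\dots,\xi_n)'$ and be independent of the data. For a candidate value $\beta_1$, define
$$\mathrm{LR}^*(\beta_1)=\sigma^{-2}\max_\beta\Big\{|W\xi^*|^2-\big|W\big(\xi^*+s(\beta)-s(\beta_1)\big)\big|^2\Big\}.$$
Let $c^*(\beta_1)$ be its $(1-\alpha)$ quantile given the data, where $0<\alpha<1$.

**Theorem 5.1.** *Suppose that Assumptions 1 and 2 hold. For every $\eta>0$,*
$$\limsup_nP\{\mathrm{LR}(\beta_0)\le c^*(\beta_0)-\eta\}\le1-\alpha\le\liminf_nP\{\mathrm{LR}(\beta_0)\le c^*(\beta_0)+\eta\}.$$
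*Moreover, $\sup\{nD(\beta):\mathrm{LR}(\beta)\le c^*(\beta)+\eta\}=O_p(1)$.*

Neither the rate nor the existence of a limit distribution is needed. The arbitrarily small constant $\eta$ guards against atoms, as in Andrews and Shi (2013).

## 6 Conclusion

The efficiency of CEL for quantile regression is one consequence of a likelihood expansion that does not involve the error density. Under the stated assumptions, the same expansion gives adaptive rates, nonregular limits, exact tail exponents, and first-order optimal confidence sets.

We have not treated dependent data, growing dimension, or local samples smaller than $\sqrt n(\log n)^5$. Models that violate Assumption 2, such as those in which $f(x)|x|$ is finite but not square integrable, also remain open.

## A Mathematical proofs

### Notation

Write $\ell=\mathrm{CELR}$ and $k=k_n$. A function of $x$ is identified with the vector of its values at $x_1,\dots,x_n$. On $\mathbb R^n$ we use the inner product $\langle\cdot,\cdot\rangle$ and the norms $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$. Generic positive constants $C$ and $c$ never depend on $n$, $u$, or $\beta$. Suprema are taken over jointly Borel processes and are therefore universally measurable. Given the regressors, the $\xi_j$ are i.i.d. centered Bernoulli($\tau$) variables.

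### Proof of Theorems 3.1 and 4.1

Condition on regressors in the event $\Omega_n(\delta)$ of Lemma B.4. Let $u\ge1$ and $T=n\rho(\beta)^2+u$.

The set $\mathcal M(R)=\{m_\beta:n\rho(\beta)^2\le R^2\}$ has the envelope $RH/\sqrt n$, whose Euclidean norm is at most $CR$. So Lemma B.3(b) applies to $\mathcal M(R)$ with $\eta=2$, and to its image under $W'W-I$ with $\eta=\delta$.

Apply it with $R^2=2^lu$ and with $u+l$ in place of $u$, for $l=0,1,\dots$. For a given $\beta$, take the smallest $l$ with $n\rho(\beta)^2\le2^lu$. Then $R^2\le2T$ and $u+l\le Cu2^{l/2}\le C\sqrt{uT}$. Hence, with probability at least $1-Ce^{-u}$, all $\beta$ satisfy
$$|\langle m_\beta,\xi\rangle|\le CT^{3/4}u^{1/4},\qquad|\langle Wm_\beta,W\xi\rangle-\langle m_\beta,\xi\rangle|\le C\sqrt\delta\,T.\tag{3}$$

Next apply Lemma B.2. If $u\le\sqrt n$, it covers every $\beta$. Under Assumption 4(ii) it also covers every $\beta$ if $u\le\gamma^3n/(2\bar H^2)$. Indeed, either $\rho(\beta)\le\gamma/\bar H$, in which case $|m_\beta|_\infty\le\gamma$, or else $\gamma|m_\beta|^2\ge\gamma n\rho(\beta)^2/2\ge u$.

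In both situations, Lemma B.2, (3) and (12) give
$$|\Delta_n(\beta)|\le(2\varepsilon+\delta+C\sqrt\delta)T\quad\text{for all }\beta,$$
with probability at least $1-Ce^{-u}$. The factor in front of $T$ can be made arbitrarily small. When it is at most $1/2$, the inequality $\ell(\hat\beta)\ge\ell(\beta_0)$ gives, at $\beta=\hat\beta$,
$$2(T-u)\le nD(\hat\beta)\le CT^{3/4}u^{1/4}+T/2.$$
Thus $T\le Cu$ and $nD(\hat\beta)\le Cu$.

Theorem 3.1 follows by taking $u$ fixed and large. Theorem 4.1 follows because $P(\Omega_n(\delta)^c)\le e^{-cn}\le e^{-u}$ for $u\le cn$. The same bounds show that, under Assumptions 1 and 2, for each $\varepsilon>0$,
$$\sup_\beta\big\{|\ell(\hat\beta)-\ell(\beta)-nD(\beta)|-\varepsilon nD(\beta)\big\}=O_p(1).\tag{4}$$
∎

### Proof of Theorem 3.2

By Lemma B.6(a) and Theorem 3.1, $n^{1/(2\nu)}(\hat\beta-\beta_0)=O_p(1)$. Note that $\psi_{zt}=z^\nu\psi_t$ for $z>0$. Theorem 3.1 and Lemma B.6(b) therefore give
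$$\ell(\beta_0+n^{-1/(2\nu)}t)-\ell(\beta_0)=-\frac{\langle\psi_t,\xi\rangle}{\sigma^2\sqrt n}-\frac{\|\psi_t\|^2}{2\sigma^2}+o_p(1),\tag{5}$$
uniformly on compact sets of $t$.

On such a set, the functions $\psi_t(x)\xi$ are continuous in $t$ and have a square integrable envelope. Their uniform covering numbers are polynomial by Lemma B.3(a). They thus form a Donsker class (van der Vaart and Wellner (1996, Theorem 2.5.2)), and the process in (5) converges weakly to $Z$.

By homogeneity and $\min_{|t|=1}\|\psi_t\|>0$, we have $Z(t)\to-\infty$ as $|t|\to\infty$. A continuous Gaussian process on $\mathbb R^q$ with nondegenerate increments has at most one maximizer almost surely (Kim and Pollard (1990, Lemma 2.6)). Part (i) follows from the argmax theorem (van der Vaart and Wellner (1996, Theorem 3.2.2)) and continuous mapping.

In the regular case, the right side of (5) is $t'S_n-t'V^{-1}t/2+o_p(1)$, where
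$$S_n=-\frac1{\sigma^2\sqrt n}\sum_jf(x_j)x_j\xi_j\xrightarrow{d}N(0,V^{-1}).$$
This gives asymptotic normality.

Theorem 3.1 also applies to the parameter space $\mathcal B_0=\{\beta\in\mathcal B:G(\beta)=0\}$, so the restricted maximizer is root-$n$ consistent. By the implicit function theorem, $\sqrt n(\mathcal B_0-\beta_0)$ converges on bounded sets to a subspace $\mathcal T$ of codimension $q_0$. The test statistic is therefore
$$\min_{t\in\mathcal T}(t-VS_n)'V^{-1}(t-VS_n)+o_p(1),$$
which converges to $\chi^2_{q_0}$. ∎

### Proof of Theorem 4.2

Fix $J\ge1$ and $\varepsilon>0$, and put $\hat t=\sqrt n(\hat\beta-\beta_0)$. By Lemma B.6(a), $f(x)x$ is bounded. Apply Theorem 4.1, Lemma B.6 and Hoeffding's inequality with $u=Ju_n$. Outside an event of probability $O(e^{-Ju_n})$, both $\hat t$ and $VS_n$ lie in a ball of radius $C\sqrt{Ju_n}$, and on that ball
$$|\ell(\beta_0+t/\sqrt n)-\ell(\beta_0)-t'S_n+t'V^{-1}t/2|\le\varepsilon u_n.$$
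Comparing the criterion at the two points gives
$$P\{(\hat t-VS_n)'V^{-1}(\hat t-VS_n)>4\varepsilon u_n\}=O(e^{-Ju_n}).\tag{6}$$
The moderate deviation theorem for bounded i.i.d. summands (Dembo and Zeitouni (1998, Theorem 3.7.1)) gives, for each $z>0$,
$$u_n^{-1}\log P\{\lambda'VS_n>z\sqrt{2u_n\lambda'V\lambda}\}\to-z^2.$$
Since $J$ and $\varepsilon$ are arbitrary, (2) follows.

Now fix $t$. By Lemma B.5(c) and (6) with $J$ large, the event in (6) has vanishing probability under $P_{\beta_n(t)}$. Under that law, $S_n$ has bounded variance and mean $\sqrt{u_n}\{V^{-1}t+o(1)\}$. So $\hat\beta$ belongs to the stated class.

For the lower bound, take $z>1$ and $t=z\sqrt2\,V\lambda/\sqrt{\lambda'V\lambda}$. Let $E$ be the event in (2) for $\tilde\beta$. Then $P_{\beta_n(t)}(E)\to1$. By data processing and Lemma B.5(c),
$$P_{\beta_n(t)}(E)\log\frac1{P(E)}\le n\,\mathrm{KL}(P_{\beta_n(t)}\|P)+\log2=(z^2+o(1))u_n.$$
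Let $z\downarrow1$. ∎

### Proof of Theorem 4.3

*Part (i)* is immediate from (4).

*Part (ii).* Take any sequence with $nD(\beta_n)\le Mu_n$. By Lemma B.5(c), there is $J\ge1$ such that events of $P$-probability $O(e^{-Ju_n})$ have $P_{\beta_n}$-probability $O(e^{-2u_n})$. We may discard such events.

By Theorem 4.1, we may assume that $m_{\hat\beta}$ and $m_{\beta_n}$ lie in $\mathcal M(R)$, where $R^2=(CJ+M)u_n$. The elements of this set tend to zero uniformly, by Assumption 4(ii).

Fix $\varepsilon'>0$. Choose an $\eta R$-net of $\mathcal M(R)$ that depends only on the regressors. By Lemmas B.3(a) and B.4, we may assume that its size is bounded in $n$. Apply Theorem 4.1, Lemmas B.4 and B.5(b), and Lemma B.3(b) for the differences between vectors and their nearest net points, all with $u=Ju_n$. If $\eta$ is small enough, we may then assume two things. First,
$$\big|\ell(\beta)-\ell(\beta_0)+\sigma^{-2}\{|m_\beta|^2/2+\langle m_\beta,\xi\rangle\}\big|\le\varepsilon'u_n\quad\text{whenever }n\rho(\beta)^2\le R^2.$$
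Second, replacing $m_\beta$ by its nearest net point changes $\sigma^{-2}\{\cdots\}$ by at most $\varepsilon'u_n$.

Consequently, $\beta_n\notin\mathcal C_n$ implies that some net point $m$, with $w=m-m_{\beta_n}$, satisfies
$$-\sigma^{-2}\{|w|^2/2+\langle w,\xi+m_{\beta_n}\rangle\}>(1-3\varepsilon')u_n.\tag{7}$$
Under $P_{\beta_n}$ and given the regressors, the $\xi_j$ are independent and bounded. They have means $-m_{\beta_n}(x_j)(1+o(1))$ and variances $\sigma^2+o(1)$, uniformly in $j$. Also $|w|_\infty\to0$ and $|w|^2+|m_{\beta_n}|^2=O(u_n)$. A second-order expansion of the cumulant generating functions shows that the exponential of the left side of (7) has conditional mean $e^{o(u_n)}$.

Markov's inequality and a union bound over the net give the bound $e^{-(1-3\varepsilon')u_n+o(u_n)}$. Since $\varepsilon'$ is arbitrary, (ii) follows.

*Part (iii).* Under $Q$, the vector $\xi=s(\beta)-\tau\mathbf 1$ has i.i.d. centered Bernoulli($\tau$) entries. Put $a=W\xi$. Because $\ell\le0$, the event $\beta\notin\mathcal C_n$ implies $\sum_i\phi(a_i)>u_n$. We work on the event of Assumption 1 with a given $\delta$.

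Let $\Gamma(\lambda)=\log Ee^{\lambda\xi_1}$, which is nonnegative and has convex conjugate $\phi$. By Dini's theorem, for each $\varepsilon'>0$ there is $J$ such that
$$\phi_J(z)=\max_{|\lambda|\le J}\{\lambda z-\Gamma(\lambda)\}$$
is within $\varepsilon'$ of $\phi$ on $[-\tau,1-\tau]$. The function $\phi_J$ is $J$-Lipschitz on $\mathbb R$.

Let $W^\circ$ be $W$ with column $j$ divided by $\max(1,c_j)$. Then $|a-W^\circ\xi|_1\le\delta n$. The row and column sums of $W^\circ$ are at most one. Jensen's inequality and $\Gamma(0)=0$ therefore give, for every $\lambda\in\mathbb R^n$,
$$\log Ee^{\langle\lambda,W^\circ\xi\rangle}=\sum_j\Gamma\Big(\sum_iW^\circ_{ij}\lambda_i\Big)\le\sum_i\Gamma(\lambda_i).\tag{8}$$

The squared Frobenius norm of $W$ is at most $n/k$. So only $o(n)$ singular values exceed $\delta/2$, and none exceeds $\sqrt\kappa$. Hence the possible values of $a$ are covered by $e^{o(n)}$ balls of radius $\delta\sqrt n$.

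For a center $z$, let $\lambda_i$ attain $\phi_J(z_i)$. If $a$ lies in that ball, then
$$\sum_i\phi(a_i)\le\langle\lambda,W^\circ\xi\rangle-\sum_i\Gamma(\lambda_i)+(\varepsilon'+3J\delta)n.$$
By (8) and Markov's inequality, the conditional error probability is at most $\exp\{-u_n+(\varepsilon'+3J\delta)n+o(n)\}$. Take for $E_n$ the event of Assumption 1 with $\delta=\delta_n\to0$ sufficiently slowly.

*Part (iv).* Let $L_n=\sum_j\log(dP/dP_\beta)(y_j,x_j)$. Then
$$P\{\beta\notin\tilde{\mathcal C}_n\}\le P(E_n^c)+e^{(1-\varepsilon/2)u_n}P_\beta\big(\{\beta\notin\tilde{\mathcal C}_n\}\cap E_n\big)+P\{L_n>(1-\varepsilon/2)u_n\}.$$
The mean of $L_n$ is at most $(1-\varepsilon)u_n$, and its variance is at most $Cu_n$ by Lemma B.5(a). All three terms vanish uniformly. ∎

### Proof of Theorem 5.1

Put $T=1+n\rho(\beta)^2$ and $\hat\mu_\beta=W\{s(\beta)-s(\beta_0)\}=Wm_\beta+g_\beta$. By Lemmas B.2 and B.4, $|g_\beta|^2+|g_\beta|\sqrt{\log n}=o_p(T)$ uniformly in $\beta$.

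Round $m_\beta$ as in the proof of Lemma B.2. This changes $g_\beta$ by $O(n^{-3/2})$ and, given the data, leaves at most $n^{6q}$ distinct vectors. Hoeffding's inequality and a union bound then give $\langle g_\beta,W\xi^*\rangle=o_p(T)$. Combining this with Lemma B.4, and with (3) for $\xi^*$, we obtain uniformly in $\beta$
$$|\hat\mu_\beta|^2=n\rho(\beta)^2+o_p(T),\qquad\langle\hat\mu_\beta,W\xi^*\rangle=\langle m_\beta,\xi^*\rangle+o_p(T).\tag{9}$$

Let $M(\xi)=\sigma^{-2}\sup_\beta\{-n\rho(\beta)^2-2\langle m_\beta,\xi\rangle\}$. By (3), (9) and Theorem 3.1, the suprema defining $M$, $\mathrm{LR}(\beta_0)$ and $\mathrm{LR}^*(\beta_0)$ can be restricted to bounded $T$ with arbitrarily high probability. Using Lemma B.5(b), we get
$$\mathrm{LR}(\beta_0)=M(\xi)+o_p(1),\qquad\mathrm{LR}^*(\beta_0)=M(\xi^*)+o_p(1).$$
Given the regressors, $M(\xi)$ and $M(\xi^*)$ have the same quantile function $q_n$. This is also the quantile function of $M(\xi^*)$ given all the data. So for each small $\delta>0$, with probability tending to one,
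$$q_n(1-\alpha-\delta)-\delta\le c^*(\beta_0)\le q_n(1-\alpha+\delta)+\delta.$$
The coverage bounds follow on taking $\delta<\eta/2$ and letting $\delta\to0$.

For the last claim, put $\varepsilon=\sigma^2/3$. By (3) and (9),
$$Y_n=\sup_\beta\{2|\langle\hat\mu_\beta,W\xi^*\rangle|-\varepsilon|\hat\mu_\beta|^2\}=O_p(1).$$
For every $\beta_1$,
$$\sigma^2\mathrm{LR}^*(\beta_1)\le2Y_n+\sup_\beta\big\{\varepsilon|\hat\mu_\beta|^2+\varepsilon|\hat\mu_{\beta_1}|^2-|\hat\mu_\beta-\hat\mu_{\beta_1}|^2\big\}\le2Y_n+3\varepsilon|\hat\mu_{\beta_1}|^2.$$
The conditional quantiles of $Y_n$ are $O_p(1)$. Hence $c^*(\beta_1)\le nD(\beta_1)+O_p(1)$ uniformly in $\beta_1$. On the other hand, (4) gives $\mathrm{LR}(\beta_1)\ge\frac32nD(\beta_1)-O_p(1)$ uniformly. The claim follows. ∎

## B Auxiliary lemmas

Besides the inequalities of Hoeffding, Bernstein and McDiarmid, we use two concentration results.

*Hanson–Wright inequality* (Rudelson and Vershynin (2013, Theorem 1.1)). Let $\zeta_j$ be independent and centered, with $E\exp(\zeta_j^2/\varsigma^2)\le2$. For any matrix $B$, with probability at least $1-2e^{-v}$,
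$$|\zeta'B\zeta-E\zeta'B\zeta|\le C\varsigma^2(|B|_F\sqrt v+|B|_{op}v).$$

*Talagrand's inequality* (Massart (2000, Theorem 4)). Let $Y_j$ be independent centered vectors with $|Y_j|\le b$. With probability at least $1-e^{-v}$,
$$\Big|\sum_jY_j\Big|^2\le C\Big(\sum_jE|Y_j|^2+v\sup_{|h|\le1}\sum_jE\langle h,Y_j\rangle^2+b^2v^2\Big).$$

Write $\phi(z)=z^2\phi_0(z)$. The function $\phi_0$ is continuous on $[-\tau,1-\tau]$. We extend it to $\mathbb R$ by its endpoint values, which also extends $\phi$. Define
$$\Phi(a,\mu,g)=\phi(a+\mu+g)-\phi(a)-\phi(\mu)-a\mu/\sigma^2.$$

**Lemma B.1.** *For each $\varepsilon>0$ there are $C_\varepsilon$ and $\gamma_\varepsilon>0$ such that*

(a) *$|\phi(z)-\phi(\tilde z)|\le\varepsilon z^2+C_\varepsilon(z-\tilde z)^2$ for all real $z,\tilde z$;*

(b) *$|\Phi|\le\varepsilon(a^2+\mu^2)+C_\varepsilon g^2$ whenever $|\mu|\le\gamma_\varepsilon$.*

*Moreover,*

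(c) *if $|a|+|\mu|\le\sigma^2/2$ and $a+\mu+g\in[-\tau,1-\tau]$, then*
$$|\Phi-ag/\sigma^2|\le C(a^2|\mu|+|a|\mu^2+a^2|g|+|\mu g|+g^2).$$

*Proof.* For (a), fix a small $\gamma$. If $|z-\tilde z|\le\gamma|z|$, the difference is at most $\varepsilon z^2$, because $\phi_0$ is continuous and is constant beyond each endpoint. Otherwise $|z|$ and $|\tilde z|$ are both at most $(1+1/\gamma)|z-\tilde z|$.

For (c), we have
$$\Phi(a,\mu,0)=\int_0^a\!\!\int_0^\mu\{\phi''(z_1+z_2)-\phi''(0)\}\,dz_1dz_2=O(a^2|\mu|+|a|\mu^2).$$
With $z=a+\mu$, the quantity $\phi(z+g)-\phi(z)-\phi'(z)g$ is the divergence of Bernoulli($\tau+z+g$) from Bernoulli($\tau+z$). It is therefore $O(g^2)$. Finally, $\phi'(z)=z/\sigma^2+O(z^2)$.

For (b), part (a) reduces the claim to $g=0$. If $|a|\le\sqrt{\gamma_\varepsilon}$, use (c). Otherwise $|\mu|\le\sqrt{\gamma_\varepsilon}|a|$, and we use (a) with $z=a$. Both bounds suffice when $\gamma_\varepsilon$ is small. □

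**Lemma B.2.** *Fix the regressors and a matrix $W$ that satisfies Assumption 1(ii). For each $\varepsilon>0$ there are $\gamma>0$ and $n_0$, depending only on $(\varepsilon,\tau,q,\kappa)$, such that the following holds for $n\ge n_0$ and $u\ge1$. With conditional probability at least $1-Ce^{-u}$,*
$$\Big|\ell(\beta)-\ell(\beta_0)+\sum_i\phi((Wm_\beta)_i)+\sigma^{-2}\langle Wm_\beta,W\xi\rangle\Big|\le\varepsilon(|m_\beta|^2+u)\tag{10}$$
*for every $\beta$ such that $u\le\sqrt n$, or $u\le\gamma|m_\beta|^2$, or $|m_\beta|_\infty\le\gamma$. If $u\le\sqrt n$, the same bound holds for $|g_\beta|^2+|g_\beta|\sqrt{\log n}$, where $g_\beta=W\{s(\beta)-s(\beta_0)-m_\beta\}$.*

*Proof.* By Schur's test, $|W|_{op}\le\sqrt\kappa$. The rows of $W$ have squared norm at most $1/k$, and the columns at most $\kappa/k$. Write $m=m_\beta$, $g=g_\beta$, $a=W\xi$ and $\mu=Wm$. The left side of (10) equals $|\sum_i\Phi_i|$, where $\Phi_i=\Phi(a_i,\mu_i,g_i)$.

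*Discretization.* By the quantile transformation, we may write $s_j(\beta)=I(U_j\le\tau+m_j)$ for all $\beta$, with independent uniform variables $U_j$. Let $\tilde m_j$ be $m_j$ rounded toward zero to a multiple of $n^{-2}$.

Each $\tilde m_j$ is a nondecreasing function of $x_j'\beta$ with at most $n^2+1$ values. So $\tilde m$ is determined by the signs of at most $n^3$ affine functions of $\beta$. It therefore takes $O(n^{3q})$ values, and at most $n^{4q}$ for large $n$. Put $v=u+4q\log n$.

Write $s(\beta)-s(\beta_0)-m=\zeta+r$, where
$$\zeta_j=I(U_j\le\tau+\tilde m_j)-I(U_j\le\tau)-\tilde m_j.$$
Up to sign, $\zeta_j$ is a centered Bernoulli($|\tilde m_j|$) variable. Every probabilistic bound below fails with probability at most $2e^{-v}$ for a given $\tilde m$ or a given row $i$. All of them therefore hold together with probability at least $1-Ce^{-u}$.

Let $N$ count the indices with $|U_j-\tau-\tilde m_j|\le n^{-2}$. Then $|r|_1\le N+1/n$, and $P(N\ge z)\le(2/n)^z$ for $z\ge1$. This gives the first bound below, and the Hanson–Wright inequality with $B=W'W$ gives the other two:
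$$|r|_1+|r|^2\le\frac{Cv}{\log n},\qquad|a|^2\le C\Big(\frac nk+v\Big),\qquad|W\zeta|^2\le\frac{C(n/k+v)}{\log(1+1/|m|_\infty)}.\tag{11}$$
For the last bound we used that a Bernoulli($p$) variable $X$ satisfies $E\exp\{X^2\log(1+1/p)\}=2$.

Note that $n/k+v\le3\max(u,\sqrt n)$ for large $n$. The following three cases cover the claim.

*Case 1: $\max(u,\sqrt n)\le\gamma|m|^2$.* By (11), $|a|^2+|g|^2\le C\gamma|m|^2$. Lemma B.1(a) with $z=\mu_i$ gives
$$\sum_i|\Phi_i|\le\varepsilon'|\mu|^2+C_{\varepsilon'}|a+g|^2+C|a|^2+C|a||\mu|.$$
Choose $\varepsilon'$ small and then $\gamma$ small. The claim about $g$ also follows, since $\log n\le|m|^2$.

*Case 2: $u>\sqrt n$ and $|m|_\infty\le\gamma$.* By (11),
$$|a|^2\le Cu,\qquad|g|^2\le Cu\{1/\log(1/\gamma)+1/\log n\}.$$
Since $|\mu|_\infty\le\gamma$, Lemma B.1(b) gives $\sum_i|\Phi_i|\le\varepsilon'(|a|^2+|\mu|^2)+C_{\varepsilon'}|g|^2$ once $\gamma\le\gamma_{\varepsilon'}$. Again choose $\varepsilon'$ and then $\gamma$. From now on $\gamma$ is fixed.

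*Case 3: $u\le\sqrt n$ and $|m|^2\le\sqrt n/\gamma$.* Here constants may depend on $\gamma$. Put
$$S=|m|^2+v,\qquad\omega=(\sqrt n/k)^{1/2}=(\log n)^{-5/2}.$$
Then $S\ge1$, $\sqrt{S/k}\le C\omega$ and $|m|_1/k\le\omega^2|m|$. Hoeffding's inequality gives $|a|_\infty\le C\sqrt{v/k}$. Together with (11), this yields
$$|a|_\infty+|\mu|_\infty\le C\omega,\qquad|a|_\infty|a|\le C\sqrt v\big(\sqrt n/k+\sqrt{v/k}\big)\le C\omega\sqrt S.$$

Apply Talagrand's inequality with $Y_j$ equal to $\zeta_j$ times column $j$ of $W$. For $|h|\le1$,
$$\sum_j(W'h)_j^2|\tilde m_j|\le|W'h|_\infty|W'h||m|\le\kappa|m|/\sqrt k.$$
Hence $|W\zeta|^2\le C(|m|_1/k+v|m|/\sqrt k+v^2/k)\le C\omega S$. Also $|Wr|^2\le\kappa|r|_1^2/k\le C\omega S$. Thus $|g|^2\le C\omega S$.

Lemma B.1(c) and the Cauchy–Schwarz inequality now give
$$\Big|\sum_i\Phi_i-\frac{\langle a,g\rangle}{\sigma^2}\Big|\le C\big\{|a|_\infty|a|(|\mu|+|g|)+|a|_\infty|\mu|^2+|\mu||g|+|g|^2\big\}\le C\sqrt\omega\,S.$$

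It remains to bound $\langle a,g\rangle$. First, $|\langle a,Wr\rangle|\le\kappa|a|_\infty|r|_1\le C\omega S$.

For $\langle a,W\zeta\rangle$, condition on $\xi$. Put $\pi_j=\tilde m_j/(1-\tau)$ if $\tilde m_j\ge0$, and $\pi_j=|\tilde m_j|/\tau$ otherwise. Let $\Pi=\mathrm{diag}(\pi_j)$. The $\zeta_j$ are conditionally independent, with means $-\pi_j\xi_j$ and variances at most $\pi_j$. Moreover,
$$|W'a|_\infty\le\kappa|a|_\infty\le C\omega,\qquad\sum_j\pi_j(W'a)_j^2\le C|m||a|_\infty|a|\le C\omega S.$$
Bernstein's inequality gives $|\langle W'a,\zeta+\Pi\xi\rangle|\le C\sqrt\omega\,S$.

Finally, $\langle W'a,\Pi\xi\rangle=\xi'B\xi$ with $B=W'W\Pi$. Here $0\le\mathrm{tr}\,B\le C|m|_1/k$, and $|B|_{op}\le|B|_F\le C|m|/\sqrt k\le C\omega$. The Hanson–Wright inequality gives $|\xi'B\xi|\le C\omega S$.

Altogether,
$$\Big|\sum_i\Phi_i\Big|+|g|^2+|g|\sqrt{\log n}\le C\sqrt\omega\,S\le C(\log n)^{-1/4}(|m|^2+u),$$
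which proves the claim for large $n$. □

**Lemma B.3.** (a) *Consider a class of functions $x\mapsto A(x,x'\beta)$ indexed by $\beta$, where $A$ is nondecreasing in its second argument. Let $\bar A$ be an envelope. For every probability measure $Q$ and $0<z\le1$, the class is covered by $(C/z)^C$ balls of radius $z\|\bar A\|_{L_2(Q)}$ in $L_2(Q)$. The constant depends only on $q$.*

(b) *Suppose that $\mathcal V\subset\mathbb R^n$ is covered by $(C/z)^C$ balls of radius $zR$ for every $0<z\le1$. Suppose also that $|w|\le\eta R$ on $\mathcal V$, where $\eta\le2$. Then, for $u\ge1$, with probability at least $1-2e^{-u}$,*
$$\sup_{w\in\mathcal V}|\langle w,\xi\rangle|\le C'R\sqrt{\eta u},$$
*where $C'$ depends only on $C$.*

*Proof.* For a point $(x,z)$, the set $\{\beta:z<A(x,x'\beta)\}$ is a half-space, possibly empty or all of $\mathbb R^q$. The subgraphs therefore pick out $O(N^q)$ subsets of any $N$ points. Part (a) is then the covering bound for VC-subgraph classes (van der Vaart and Wellner (1996, Theorem 2.6.7)).

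For (b), add $0$ to $\mathcal V$. Dudley's tail inequality (Vershynin (2018, Theorem 8.1.6)) bounds the supremum by a constant times the entropy integral plus $\sqrt u$ times the diameter. This is at most $C'R\eta\{\sqrt{\log(C'/\eta)}+\sqrt u\}$, which implies the claim. □

**Lemma B.4.** *Suppose that Assumptions 1 and 2 hold. There is $H\in L_2(P)$ with $|m_\beta|\le\rho(\beta)H$ pointwise. For $0<\delta\le1/2$, let $\Omega_n(\delta)$ be the design event on which Assumption 1(ii) holds, $|H|^2\le2n\|H\|^2$, and all $\beta$ satisfy*
$$\begin{aligned}|Wm_\beta-m_\beta|+|W'Wm_\beta-m_\beta|&\le\delta\sqrt n\,\rho(\beta),\\ \big||m_\beta|^2-n\rho(\beta)^2\big|+\Big|\sum_i\phi((Wm_\beta)_i)-nD(\beta)\Big|&\le\delta n\rho(\beta)^2.\end{aligned}\tag{12}$$
*Then $P(\Omega_n(\delta))\to1$. Under Assumption 4, $P(\Omega_n(\delta)^c)\le e^{-cn}$ for large $n$, where $c$ depends on $\delta$.*

*Proof.* Take $\eta=1$ in Assumption 2, and let $H$ be the maximum of $1/r_0$ and all the $|h^\pm|$. Under Assumption 4, take $H=\bar H$ instead and truncate all brackets to $[-\bar H,\bar H]$. If $\rho(\beta)=0$, then $m_\beta$ vanishes identically and there is nothing to prove. Otherwise put $h_\beta=m_\beta/\rho(\beta)$.

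Fix a small $\eta>0$. We claim that there is a finite set of bounded, uniformly continuous functions $\chi$ with the following property. With probability tending to one, each $h_\beta$ is within $3\eta$ of some $\chi$, both in $\|\cdot\|$ and in $n^{-1/2}|\cdot|$.

For $\rho(\beta)\le r_0$, choose $\chi$ within $\eta$ of $h^-$ in $L_2(P)$. Then apply the law of large numbers to $(h^+-h^-+|h^--\chi|)^2$.

For $\rho(\beta)>r_0$, the $h_\beta$ lie in the bounded class $\{zm_\beta:0\le z\le1/r_0\}$. Its uniform covering numbers are polynomial by Lemma B.3(a). So it has a finite $2\eta$-net of functions $\chi$, and the classes $\{(h_\beta-\chi)^2\}$ are Glivenko–Cantelli. This proves the claim.

By Assumption 1(i) and (ii), $(W\chi)_i=I_{in}\chi(x_i)+o(1)$ and $(W'\chi)_j=c_j\chi(x_j)+o(1)$, uniformly. The number of trimmed rows is $n-\sum_jc_j$. Assumption 1(iii) therefore gives $|W\chi-\chi|+|W'\chi-\chi|\le\eta\sqrt n$ with probability tending to one. Since $|W|_{op}\le\sqrt\kappa$, the vectors $h_\beta$, $Wh_\beta$ and $W'Wh_\beta$ all lie within $C\eta\sqrt n$ of $\chi$. This yields the first line of (12). With the law of large numbers for $\chi^2$, it also yields the bound on $|m_\beta|^2$.

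Write $\rho=\rho(\beta)$. By Lemma B.1(a), replacing $Wh_\beta$ and $h_\beta$ by $\chi$ changes $\sum_i\phi(\rho(Wh_\beta)_i)$ and $nE\phi(\rho h_\beta)$ by at most $C(\varepsilon+C_\varepsilon\eta^2)n\rho^2$. The functions $\rho^{-2}\phi(\rho\chi)=\chi^2\phi_0(\rho\chi)$, $0<\rho\le1$, are totally bounded in the supremum norm, so they obey a uniform law of large numbers. Choosing $\varepsilon$ and then $\eta$ small completes (12).

Under Assumption 4, each of these finitely many laws of large numbers concerns bounded functions and a fixed tolerance. McDiarmid's inequality makes the exceptional probabilities exponentially small. □

**Lemma B.5.** *Let $l_\beta=\log(dP/dP_\beta)$, $\rho=\rho(\beta)$ and $\xi=I(y\le x'\beta_0)-\tau$.*

(a) *$El_\beta=D(\beta)$ and $El_\beta^2\le C\rho^2$.*

(b) *Under Assumption 2, as $\rho\to0$, $D(\beta)=\rho^2/(2\sigma^2)+o(\rho^2)$ and $E(l_\beta-m_\beta\xi/\sigma^2)^2=o(\rho^2)$.*

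(c) *Under Assumption 4(ii), as $\rho\to0$, $\mathrm{KL}(P_\beta\|P)=\rho^2/(2\sigma^2)+o(\rho^2)$ and $E_{P_\beta}[\xi|x]=-m_\beta(x)(1+o(1))$ uniformly in $x$. For small $\rho$, every event $E$ determined by the sample satisfies $P_\beta(E)\le e^{Cn\rho^2}P(E)^{1/2}$.*

*Proof.* Write $m=m_\beta(x)$. The variable $l_\beta$ equals $\log(1+m/\tau)$ on $\{y\le x'\beta\}$ and $\log(1-m/(1-\tau))$ elsewhere. Its conditional second moment is bounded. For small $|m|$,
$$l_\beta=m\{I(y\le x'\beta)-\tau\}/\sigma^2+O(m^2),$$
and the expression in braces differs from $\xi$ with conditional probability $|m|$. This gives (a). It also shows that both remainders in (b) are at most
$$CE|m_\beta|^3\le C\rho^2E[H^2\min(1,\rho H)]=o(\rho^2),$$
where $H$ is the envelope constructed from Assumption 2 in Lemma B.4.

In (c), $m\to0$ uniformly, so the first claim is a Taylor expansion. The conditional mean of $\xi$ under $P_\beta$ is $-m\tau/(\tau+m)$ for $m\ge0$, and $-m(1-\tau)/(1-\tau-m)$ for $m<0$. Finally,
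$$E(dP_\beta/dP)^2=1+E\frac{m^2}{(\tau+m)(1-\tau-m)}\le1+C\rho^2,$$
and the last claim follows from the Cauchy–Schwarz inequality. □

**Lemma B.6.** *Suppose that Assumption 3 holds, and put $\Psi=\sup_{|t|=1}|\psi_t|$.*

(a) *Assumption 2 holds, and $\rho(\beta)$ lies between two positive multiples of $\min(|\beta-\beta_0|,1)^\nu$. If $L(x)|x|^\nu$ is bounded, Assumption 4(ii) holds. If Assumption 4(ii) holds, $\Psi$ is bounded.*

(b) *Let $R=o(\sqrt n)$ and $\varepsilon>0$. For large $n$ and all $u\ge1$,*
$$\sup_{\sqrt n|t|^\nu\le R}\Big|\Lambda_n(\beta_0+t)+\frac{n\|\psi_t\|^2}{2\sigma^2}+\frac{\langle\psi_t,\xi\rangle}{\sigma^2}\Big|\le\varepsilon R(R+\sqrt u),$$
*except with probability $2e^{-u}+o(1)$. Under Assumption 4(ii), the $o(1)$ term is at most $e^{-cn}$.*

*Proof.* Let
$$\Theta_z(x)=\sup_{0<|t|\le z}|t|^{-\nu}|m_{\beta_0+t}(x)-\psi_t(x)|.$$
Then $\Theta_z\le2L|x|^\nu$, and $\Theta_z\downarrow0$ pointwise as $z\downarrow0$. Hence $\|\Theta_z\|\to0$. The norm $\|\psi_t\|$ is continuous and positive on the unit sphere, so $\rho(\beta_0+t)/\|\psi_t\|\to1$ as $t\to0$. Since $\rho\le1$ and $\rho$ is nondecreasing along rays from $\beta_0$, the two-sided bound follows. The pointwise bound $|m_{\beta_0+t}|\le\min(1,L|x|^\nu|t|^\nu)$ then gives the claim about bounded $L|x|^\nu$.

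For $0<|t|\le z$ with $z$ small, we have pointwise
$$\big|m_{\beta_0+t}/\rho(\beta_0+t)-\psi_t/\|\psi_t\|\big|\le C(\Theta_z+\|\Theta_z\|\Psi).$$
The functions $\psi_t/\|\psi_t\|$ depend continuously on the direction $t/|t|$ and have a square integrable envelope. By compactness and dominated convergence, finitely many brackets of any given size cover them. Widening these brackets by the right side above gives Assumption 2.

Under Assumption 4(ii), $|m_{\beta_0+t}|\le C|t|^\nu$ pointwise for small $t$. So $\Psi$ is bounded, and so is $\Theta_z$ for small $z$.

For (b), Lemma B.5(b) gives $nD(\beta_0+t)=n\|\psi_t\|^2/(2\sigma^2)+o(R^2)$ uniformly. Fix a small $\eta$, and then a small $z$ with $\|\Theta_z\|<\eta$. The bounds $|\Theta_z|\le\eta\sqrt n$ and $|\Psi|\le C\sqrt n$ fail with probability $o(1)$, which is exponentially small when these functions are bounded. When the bounds hold, the vectors $m_{\beta_0+t}-\psi_t$ have norm at most $\eta R$. They are differences of members of two classes covered by Lemma B.3(a), with envelopes of Euclidean norm at most $CR$. Lemma B.3(b) completes the proof. □

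**Lemma B.7.** *Write $x=(x^{(1)},x^{(2)})$, where $x^{(1)}\in\mathbb R^d$ and $x^{(2)}$ takes finitely many values. Let $b_n\to0$ and $nb_n^d/k_n\to\infty$. Put $w_{ji}=K_{ij}/\sum_lK_{il}$ and $I_{in}=I(\max_jw_{ji}\le1/k_n)$. Set $K_{ij}=0$ if $x_i^{(2)}\ne x_j^{(2)}$. For the other pairs, suppose that one of the following holds:*

(a) *$K_{ij}$ is the indicator that $x_i^{(1)}$ and $x_j^{(1)}$ lie in the same cube of a grid of side $b_n$;*

(b) *$x^{(1)}$ has a Lebesgue density, and $K_{ij}=K((x_i^{(1)}-x_j^{(1)})/b_n)$. Here $K$ is a bounded symmetric density with compact support that is bounded away from zero near the origin.*

*Then Assumptions 1 and 4(i) hold.*

*Proof.* Assumption 1(i) is clear. Partition the regressor space by the value of $x^{(2)}$ and by cubes of side proportional to $b_n$, chosen so that $K_{ij}\ge c$ within each cell. Let $N_i$ be the number of observations in the cell of $x_i$. Then $w_{ji}\le C/N_i$. Each column receives weight from a bounded number of cells, so $c_j\le\kappa$ for a constant $\kappa$, even before trimming. This gives Assumption 1(ii).

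A trimmed point has $N_i<Ck_n$. A fixed ball meets $O(b_n^{-d})$ cells, so it contains $O(k_nb_n^{-d})=o(n)$ trimmed points. If the ball is large, at most $\delta n$ points lie outside it, except with exponentially small probability. Trimming changes $\sum_j|c_j-1|$ by at most the number of trimmed points. It thus suffices to check Assumption 1(iii) without trimming. In case (a), we then have $c_j=1$.

In case (b), let $p$ be the density of $x$ with respect to the product of Lebesgue and counting measure. Put $\hat p_i=(nb_n^d)^{-1}\sum_lK_{il}$. By Lebesgue's differentiation theorem and Chebyshev's inequality, $\hat p_1\to p(x_1)>0$ in probability. We have $c_j-1=\sum_i(W_{ij}-W_{ji})$, and the symmetry of $K$ gives
$$|W_{ij}-W_{ji}|\le(W_{ij}+W_{ji})\min(1,|\log\hat p_i-\log\hat p_j|).$$
So for any bounded, uniformly continuous $\chi$,
$$\limsup_n\frac1nE\sum_j|c_j-1|\le2(1+\kappa)E\min(1,|\log p(x)-\chi(x)|).$$
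The right side can be made arbitrarily small.

Changing one $x_l$ alters row $l$ of $W$ by at most $2$ in $|\cdot|_1$. It alters any other row $i$ by twice the change in $W_{il}$. Hence $\sum_j|c_j-1|$ changes by at most $2+4\kappa$, and McDiarmid's inequality gives the exponential bound. □
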